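# Purely Differentially Private Frequency Estimation via Secret Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Randomized Response (JRR) divides data contributors into secret random pairs and correlates the noise within each pair. In this paper, we ask how much accuracy the secrecy of a grouping can buy when the collector's entire view must satisfy pure $\varepsilon$-differential privacy. With public groups of size $k$, the mean squared error per contributor is $\Omega(1/k)$. For pairs, we show that secrecy changes nothing: every scheme has exactly the same privacy level whether or not the pairing is published. For large groups, the optimal asymptotic error per contributor is
$$\exp\big(-\Theta(k^{4/3})\big)$$
for every fixed $\varepsilon$. With $n$ contributors, secret groups of size $O((\log n)^{3/4})$ achieve mean squared error $n^{o(1)}$ using reports of $O(\log\log n)$ bits, whereas public groups would need size $n^{1-o(1)}$. For additive estimators, size $\Omega((\log n)^{3/4})$ is necessary even to reach $n^{0.99}$.

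**Keywords:** differential privacy, randomized response, correlated noise, frequency estimation

## 1 Introduction

Randomized Response (RR) [16] lets an untrusted collector estimate how many of $n$ contributors hold the value 1. Its mean squared error (MSE) is proportional to $n$, while a trusted curator achieves constant MSE [5]. Correlating the contributors' noise can close this gap. Pathegama et al. [11] recently matched the curator under pure differential privacy, using one joint noise distribution over all $n$ contributors.

Zheng et al. [17] proposed a much lighter form of correlation. Their JRR mechanism correlates noise only within disjoint random pairs, and it limits the resulting leakage by keeping the pairs secret. They leave larger groups to future work. Their privacy theorem concerns a single report, conditioned on the truthfulness of some colluders. A collector, however, sees every report. *If all reports are accounted for, what is the secrecy of the groups worth, and how does its value depend on the group size?*

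Our contributions are as follows. Throughout, $\varepsilon>0$ is fixed and implied constants may depend on it.

- We prove that hiding a pairing never improves pure privacy. In particular, JRR never has smaller variance than RR when both have the same budget for the whole transcript.
- We give a mechanism with secret groups of size $k$ whose MSE is at most $n\exp(-\Omega(k^{4/3}))+k^{5k}$ on every input. It remains private when all other contributors collude. Running an optimal central mechanism within each group gives only $\Theta(n/k)$.
- We prove the matching lower bound $n\exp(-O(k^{4/3}))$, for report alphabets of any finite size. It holds at every $n$ for additive estimators, and for all estimators as $n\to\infty$ with the scheme fixed.

Section 2 defines the model, and Section 3 treats public groups and secret pairs. Sections 4 and 5 give the mechanism and the lower bound. Section 6 discusses related work, and Section 7 concludes. Proofs are in the appendices.

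## 2 Preliminaries

### 2.1 Problem Formulation

There are $n=mk$ contributors with values $x_i\in\{0,1\}$, and the collector wants to estimate $n_1=\sum_i x_i$.

A *scheme* consists of a finite alphabet $\mathcal Y$ and an exchangeable distribution on $k$-tuples of *rules* $f:\{0,1\}\to\mathcal Y$. The contributors are partitioned uniformly at random into $m$ groups of size $k$. Each group independently draws a tuple of rules, and contributor $i$ reports $y_i=f_i(x_i)$ under their own name. As in the server-based instantiation of [17], neither the collector nor the contributors are told the partition.

An estimator is *additive* if it has the form $g_0+\sum_i g(y_i)$. The MSE of an estimator is $\max_x \mathrm E(\hat n_1-n_1)^2$. We write $\mathrm{MSE}_n$ for its infimum over all estimators.

### 2.2 Differential Privacy

**Definition 1.** A scheme is *$\varepsilon$-private for $n$ contributors* if $\Pr[y\mid x]\le e^\varepsilon\Pr[y\mid x']$ for all $y\in\mathcal Y^n$ and all $x,x'$ that differ in one coordinate.

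The optimal asymptotic error per contributor is
$$v_k(\varepsilon)=\inf\ \liminf_{n\to\infty}\mathrm{MSE}_n/n,$$
where the infimum is over schemes with group size $k$ that are $\varepsilon$-private for all large $n$.

We write $\|t\|$ for the distance from $t$ to the nearest integer. We use Hoeffding's inequality [10]: the mean of $N$ samples in $[0,1]$, drawn with or without replacement, deviates from its expectation by more than $t$ with probability at most $2e^{-2Nt^2}$.

### 2.3 Review of Joint Randomized Response

JRR is a scheme with $k=2$. Each member reports truthfully with probability $p>1/2$ and lies with probability $q=1-p$. The two truthfulness indicators have correlation $\rho$. By [17, Theorem 3], its unbiased estimator has variance
$$\frac{pq}{(p-q)^2}\Big(n+\rho\,\frac{(2n_1-n)^2-n}{n-1}\Big)\ \ge\ \frac{n(1-|\rho|)pq}{(2p-1)^2}.\tag{1}$$

## 3 Impact of Hiding the Groups

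**Example 1 (Public groups).** Suppose that privacy holds even when the partition is published. Draw the inputs uniformly, and reveal the partition and all but one input in each group. Given the reports, the $m$ remaining inputs are independent, and each has posterior odds in $[e^{-\varepsilon},e^\varepsilon]$. Hence
$$\mathrm{MSE}_n\ge\frac nk\cdot\frac{e^\varepsilon}{(1+e^\varepsilon)^2}.\tag{2}$$

Secret pairs obey the same bound.

**Theorem 1.** *For $k=2$ and every even $n$, a scheme is $\varepsilon$-private if and only if it is $\varepsilon$-private with the pairing published.*

The proof is in Appendix A.

**Example 2 (JRR).** By Theorem 1, the budget of JRR under Definition 1 is $\ln(p_{\max}/p_{\min})$, where $p_{\max}=\max\{(1-\rho)p,\ p+\rho q\}$ and $p_{\min}=1-p_{\max}$. This is the value that [17, Theorem 2] assigns to $n-1$ colluders, and it applies here with no colluders.

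RR with this budget has variance $np_{\min}p_{\max}/(2p_{\max}-1)^2$. We have $p_{\min}\le(1-|\rho|)q$ and $p_{\max}\ge p$, and $u/(2u-1)^2$ is decreasing for $u>1/2$. This variance is therefore at most the right side of Eq. (1).

Two questions remain. Can larger secret groups beat Eq. (2), and if so, by how much? The next two sections answer them.

## 4 Tagged Joint Response

### 4.1 The Mechanism

In Tagged Joint Response (TJR), each contributor adds integer noise to their value and attaches a tag and a bit. In almost every group, the tags and bits encode the group's total noise in a way that can be summed without knowing the groups. The remaining groups act independently.

**Parameters.** Let $c_0=1/200$ and $\eta=\min\{\varepsilon,1\}/10$. Let $\kappa>0$ be a small constant depending on $\eta$, fixed in Lemma 3. Set
$$\Lambda=\lfloor\kappa k^{1/3}\rfloor,\quad T=\Big\lfloor\frac{k}{2\Lambda+1}\Big\rfloor,\quad B=\lceil\Lambda/\eta\rceil,\quad P=\lceil 3B/c_0\rceil,$$
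$$L=P!,\qquad H=k^3L,\qquad \Delta=\frac1{12H}.$$
Thus $T=\Theta(k^{2/3})$ and $\ln H=O(k^{1/3}\log k)$. In this section and Appendices B–G, $k$ is sufficiently large in terms of $\varepsilon$, and $o(1)$ refers to $k\to\infty$.

**Lemma 1.** *There are integers $b_1,\dots,b_T\in[H,2H)$ such that $\frac1T\sum_\tau\|\alpha b_\tau\|^2\ge5c_0^2$ whenever $\|\alpha\|\ge\Delta$.*

The proof is in Appendix B. We fix and publish such weights.

**Shares.** A *share* is a triple $a=(\tau,s,r)\in[T]\times\{0,1\}\times\mathbb Z$, consisting of a tag, a bit and a noise term. Its *value* is
$$U(a)=Lr+sb_\tau .$$
Under the distribution $\mu_0$, the three coordinates are independent, $\tau$ and $s$ are uniform, and $\Pr[r]\propto e^{-\eta|r|}$.

**Seats.** A group has $k$ seats. Seat $j$ has a label $(\tau_j,\beta_j)$. Each label in $[T]\times\{-\Lambda,\dots,\Lambda\}$ is used once, and any leftover seats get the label $(1,0)$. Define
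$$\omega(r)=e^{-\eta|r|}\mathbf 1\{|r|\le k^2\},\qquad \chi_j(\tau,s,r)=\mathbf 1\{\tau=\tau_j\}\,\frac{e^{\beta_js}}{1+e^{\beta_j}}\,\omega(r).$$
Seat $j$ has the distribution $\mu_j=K\chi_j\mu_0$. The normalizing constant $K$ is the same for all seats, and $K\le5T\le k$. Let $Y^*$ be the integer part of $\sum_j\mathrm E_{\mu_j}U$.

**Dealing.** Each group is of one of two kinds.

- With probability $\gamma$ it is *independent*. Its members receive i.i.d. shares from $\mu_0$.
- Otherwise it is *coordinated*. Shares are drawn from $\mu_1\times\dots\times\mu_k$ conditioned on $\sum_jU(a_j)=Y^*$, and are handed to the members in uniformly random order.

A contributor is told only their own share. Eq. (3) below shows that the conditioning event has positive probability.

**Reporting and estimation.** A contributor with input $x$ and share $(\tau,s,r)$ reports $(\tau,s,v)$, where $v$ is $x+r$ clipped to $[-k^2-1,\ k^2+2]$. Let $\bar v=v$, except that the two endpoints are moved outward by $1/(e^\eta-1)$. The collector computes
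$$\hat n_1=\sum_{i=1}^n\Big(\bar v_i+\frac{s_ib_{\tau_i}}L\Big)-\frac1L\,\mathrm E\sum_{i=1}^nU(a_i).$$
This estimator is additive, and each report has $O(\log k)$ bits.

### 4.2 Data Privacy Analysis

**Theorem 2.** *There is $c=c(\varepsilon)>0$ such that TJR is $\varepsilon$-private whenever $\gamma=1$ or*
$$\gamma\ge\max\{\exp(-ck^{4/3}),\ 4k^{4k}/m\}.$$
*This remains true for each contributor if the collector is also given the shares of all other contributors.*

The proof is in Appendix F. We first explain the design informally.

An unusual transcript reweights the shares that a contributor's peers are likely to hold. The independent groups cover every reweighting whose likelihood is below about $e^{-k\Lambda}$. Under any other reweighting, most tags keep their noise within $B$, and their log-odds shift by less than $\Lambda$. Each such tag then has a seat whose bit is still nearly fair. This leaves about $k/\Lambda$ random bits. We show that a large constant times $B^2$ such bits hide a unit change in the noise. The resulting requirement $k/\Lambda\gtrsim\Lambda^2$ gives $\Lambda\approx k^{1/3}$ and $k\Lambda\approx k^{4/3}$.

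Three lemmas make this precise. They are proved in Appendices C, D and E. The first bounds the number of frequencies at which a choice of noise terms can align the weights.

**Lemma 2.** *Let $G\subseteq[T]$ omit at most $c_0^2T$ tags. For $\tau\in G$, let $d_\tau=b_\tau+Lh_\tau$ with integers $|h_\tau|\le2B$. For $\alpha\in\mathbb R/\mathbb Z$, put*
$$F(\alpha)=\Big(\frac1T\sum_{\tau\in G}\|\alpha d_\tau\|^2\Big)^{1/2},\qquad w_0=\frac{c_0}{12P}.$$
*Then $F(\alpha)\ge w_0$ whenever $\|\alpha\|\ge\Delta$. For $w_0\le w\le Pw_0$, the set $\{F\le w\}$ is covered by at most $2w/w_0$ arcs of radius $\Delta$.*

Consider a family of at most $k$ independent random shares, each with a fixed tag and with $|r|\le k^2$. We call it *balanced* if all but at most $c_0^2T$ of the $T$ tags have a member satisfying
$$\Pr[s=0,\ |r|\le B]\ge\tfrac15\quad\text{and}\quad\Pr[s=1,\ |r|\le B]\ge\tfrac15 .$$

**Lemma 3.** *If $\kappa$ is small enough, the following holds. Let $Y$ be the total value of a balanced family, and let $V=\mathrm{Var}\,Y$. Then $V\ge TH^2/200$, and every integer $y$ with $|y-\mathrm EY|\le H$ satisfies*
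$$1-\eta\le\sqrt{2\pi V}\,\Pr[Y=y]\le1+\eta .$$

The family $\mu_1,\dots,\mu_k$ is balanced because of the seats with $\beta_j=0$. Each value ranges over an interval of length at most $3H$, so $V\le 9kH^2/4$. Hence
$$p_*:=\Pr_{\mu_1\times\dots\times\mu_k}[Y=Y^*]\ge\frac1{5H\sqrt k}.\tag{3}$$

For a distribution $\pi$ on shares, write $Z_\pi(\tau,s)=\sum_r\pi(\tau,s,r)\,\omega(r)$.

**Lemma 4.** *Fix a seat $j_0$. Let $\pi$ and $(\pi_j)_{j\ne j_0}$ be distributions on shares with $|Z_{\pi_j}(\tau,s)-Z_\pi(\tau,s)|\le e^{-\Lambda}$ for all $j,\tau,s$. For independent $a_j\sim\pi_j$, put*
$$\Phi(y)=\mathrm E\Big[\prod_{j\ne j_0}\chi_j(a_j)\ \mathbf 1\Big\{\sum_{j\ne j_0}U(a_j)=y\Big\}\Big].$$
*With $c_1=c_0^2/20$, every integer $y$ satisfies $\Phi(y)\le e^{3\eta}\,\Phi(y\pm L)+e^{-c_1T\Lambda^2}$ for both signs.*

### 4.3 Data Utility Analysis

**Theorem 3.** *On every input, $\hat n_1$ is unbiased and $\mathrm{Var}[\hat n_1]\le5k^7\gamma n$.*

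The proof is in Appendix G. Unlike Eq. (1), the gain does not disappear when $n_1$ is near $n/2$.

### 4.4 Choice of $\gamma$

We take the smallest $\gamma\le1$ allowed by Theorem 2. Theorem 3 then gives
$$\mathrm{Var}[\hat n_1]\le n\exp\big(-\tfrac c2k^{4/3}\big)+k^{5k}.\tag{4}$$
For large $n$ this choice is $\gamma=\exp(-ck^{4/3})$, so one scheme serves all large $n$.

## 5 Performance Limits

We now show that the exponent $4/3$ is optimal, even without collusion.

**Theorem 4.** *There is $C=C(\varepsilon)$ such that the following holds for every $k\ge1$ and every scheme that is $\varepsilon$-private for some number of contributors.*

1. *For every $n$, every additive estimator has MSE at least $n\exp(-Ck^{4/3})$.*
2. *For arbitrary estimators, $\liminf_{n\to\infty}\mathrm{MSE}_n/n\ge\exp(-Ck^{4/3})$.*

The proof, in Appendix H, balances two costs. First, privacy forces all of a group's decoded reports to lie within $O(1/N)$ of a fixed lattice with probability at least $e^{-O(kN)}$. On that event their residuals sum to $O(k/N)$. Exponential tilting then exposes an input unless the group errs with relative probability at least $e^{-O(k^2/N^2)}$. We take $N\approx k^{1/3}$.

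Eq. (4) and Theorem 4 together give the main result.

**Theorem 5.** *For every fixed $\varepsilon>0$, as $k\to\infty$,*
$$v_k(\varepsilon)=\exp\big(-\Theta(k^{4/3})\big).$$
*Secret groups of size $O((\log n)^{3/4})$ achieve MSE $n^{o(1)}$ with an additive estimator. Any $\varepsilon$-private scheme with an additive estimator of MSE at most $n^{0.99}$ has $k=\Omega((\log n)^{3/4})$.*

## 6 Related Work

The model of secret disjoint groups is due to Zheng et al. [17]. CorBin-FL [14] also correlates binary reports, within pairs that the server knows. Secure aggregation of noisy values within known clusters appears in [1], and one-round schemes of this kind are subject to Eq. (2). Correlated Gaussian noise gives central accuracy under approximate privacy [13, 15], and Pathegama et al. [11] obtain it under pure privacy. These three mechanisms couple the whole population, either directly or through a connected graph. TJR uses independent groups of sublogarithmic size.

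The closest techniques come from the shuffle model. Theorem 1 parallels the result of Balcer and Cheu [3] that shuffling single messages does not improve pure privacy. Ghazi et al. [6] gave purely private shuffled counting with $O(\log n)$ messages per user, later improved in [7]. They also proved an $\Omega(\sqrt{\log n})$ communication lower bound. A secret group resembles a shuffled user with $k$ messages, except that reports carry names and each input affects only one report.

We borrow three ideas from [6]. The first is to mix an exact encoding with a rarely used noisy one. The second is that pure privacy bounds ratios of moment generating functions. The third is that such a bound forces an overlap of $e^{-O(R^2)}$ between distributions on $R$ consecutive integers; Step 2 of Appendix H proves a variant. The transport argument in Step 1, the tagged construction and the exponent $4/3$ are, to our knowledge, new.

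The independent groups play the role of the privacy blanket of Balle et al. [4]. Our use of them was suggested by Pólya's theorem on positive forms [12]. Lemma 1 is a standard random small-bias construction (compare [2]), and Lemmas 2 and 3 adapt the level-set method of Halász [8].

## 7 Conclusions and Future Works

Under pure differential privacy, secrecy is worth nothing for pairs. For large groups, it reduces the error per contributor from order $1/k$ to $\exp(-\Theta(k^{4/3}))$.

Several questions remain. Our constants are large, so TJR establishes the rate but is not a practical design. We do not know whether the term $k^{5k}$ in Eq. (4) can be made constant. We also have not determined the dependence of the exponent on $\varepsilon$. Finally, our lower bound does not cover non-additive estimators when the scheme changes with $n$.

## A Proof of Theorem 1

Hiding the pairing is post-processing, which gives one direction.

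For the other, let $W(a,b\mid x,s)$ be the probability that a pair with inputs $(x,s)$ reports $(a,b)$. We must show that $W(a,b\mid x,s)\le e^\varepsilon W(a,b\mid1-x,s)$, and we may assume that the left side is positive. Let contributor 1 have input $x_1$ and report $a$.

**Case 1: $W(b,b\mid s,s)>0$.** Give every other contributor input $s$ and report $b$. This transcript has probability $W(a,b\mid x_1,s)\,W(b,b\mid s,s)^{m-1}$.

**Case 2: $W(b,b\mid s,s)=0$.** Give $m$ contributors input $s$ and report $b$. Give the remaining $m-1$ input $x$ and report $a$. A pairing contributes only if it matches no two of the former, so that every pair contains exactly one of them. Each such pairing has likelihood $W(a,b\mid x_1,s)\,W(a,b\mid x,s)^{m-1}$.

In both cases, the transcript probability is $W(a,b\mid x_1,s)$ times a positive number that does not depend on $x_1$. Definition 1 gives the claim. ∎

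## B Proof of Lemma 1

Let $b$ be a uniform integer in $[H,2H)$. Then
$$|\mathrm Ee^{2\pi i\alpha b}|=\frac{|\sin\pi H\alpha|}{H|\sin\pi\alpha|}.$$
This is at most $1/2$ for $\|\alpha\|\ge1/H$. It decreases on $[0,1/H]$ and is at most $\cos(\pi/24)$ at $\Delta$. Since $1-\cos2\pi t\le2\pi^2\|t\|^2$, we get $\mathrm E\|\alpha b\|^2\ge7c_0^2$ for $\|\alpha\|\ge\Delta$.

Draw $b_1,\dots,b_T$ independently. The function $\frac1T\sum_\tau\|\alpha b_\tau\|^2$ is $2H$-Lipschitz, so it suffices that it be at least $6c_0^2$ on a net of $O(H)$ points. By Hoeffding's inequality, this fails with probability $O(H)e^{-\Omega(T)}<1$. ∎

## C Proof of Lemma 2

The function $F$ is even and subadditive. Lemma 1 gives $\frac1T\sum_{\tau\in G}\|\alpha b_\tau\|^2\ge4c_0^2$ for $\|\alpha\|\ge\Delta$. Also $\|\alpha b_\tau\|\le\|\alpha d_\tau\|+2B\|L\alpha\|$ and $2B/P<c_0$. Hence
$$F(\alpha)\le c_0\ \text{ and }\ \|L\alpha\|\le1/P\quad\Longrightarrow\quad\|\alpha\|<\Delta.\tag{5}$$

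Call $\alpha$ *reduced* if $F(\alpha)\le F(\alpha+\delta)$ for all $|\delta|\le\Delta$. We claim that if $F(\alpha)\le c_0$, then within $\Delta$ of $\alpha$ there is a reduced point with no larger value of $F$.

Indeed, $H/2\le d_\tau\le3H$ gives $F(\delta)\ge H|\delta|/3$ for $|\delta|\le2\Delta$. A minimizer $\delta$ of $F(\alpha+\delta)$ over this range has $F(\delta)\le2c_0$. Thus $|\delta|\le6c_0/H\le\Delta$, and $\alpha+\delta$ is reduced.

Now let $0<w\le Pw_0=c_0/12$. Let $X\subseteq\{F\le w\}$ have at least two points, with pairwise distances at least $\Delta$. We will prove
$$|X|\le2w/w_0.\tag{6}$$
Taking $X=\{0,\alpha\}$ then gives the first assertion of the lemma. Taking $X$ maximal gives the second.

**A chain of reduced points.** Let $\alpha_0$ be the difference of two points of $X$, so that $F(\alpha_0)\le2w$ and $\|\alpha_0\|\ge\Delta$. Put $z_0=0$. While $F(z_j)\le c_0/4$, choose a reduced point $z_{j+1}$ within $\Delta$ of $z_j+\alpha_0$ with $F(z_{j+1})\le F(z_j)+2w$.

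This process stops. Otherwise there are $0\le i<j\le P$ with $\|L(z_j-z_i)\|\le1/P$, and Eq. (5) gives $\|z_j-z_i\|<\Delta$. With $\ell=j-i$, it follows that $\|\ell\alpha_0\|\le2\ell\Delta$. Since $\ell$ divides $L=P!$, we get $\|L\alpha_0\|\le2L\Delta\le1/P$. Eq. (5) then gives $\|\alpha_0\|<\Delta$, a contradiction.

So $F$ rises along the chain from 0 to above $c_0/4$, in upward steps of at most $2w$. For each integer $0\le i\le c_0/(24w)$, we can therefore choose a reduced point $\zeta_i$ with
$$6iw\le F(\zeta_i)\le6iw+2w.$$

**Packing.** Each point $\zeta_i+x$ with $x\in X$ has $F\le c_0/2$. Suppose that two distinct pairs $(i,x)$ and $(i',x')$, with $i\ge i'$, satisfy
$$\|L(\zeta_i+x-\zeta_{i'}-x')\|\le1/P.$$
By Eq. (5), $\zeta_i+x-\zeta_{i'}-x'=\delta$ for some $|\delta|<\Delta$. If $i=i'$, this contradicts the separation of $X$. If $i>i'$, then because $\zeta_i$ is reduced,
$$6iw\le F(\zeta_i)\le F(\zeta_i-\delta)=F(\zeta_{i'}+x'-x)\le6i'w+4w,$$
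which is also impossible.

The points $L(\zeta_i+x)$ are thus more than $1/P$ apart on the circle. Hence $|X|\,c_0/(24w)\le P$, which is Eq. (6). ∎

## D Proof of Lemma 3

Write $Y=\sum_jU_j$, and let $U_j'$ be an independent copy of $U_j$. Then $|U_j-U_j'|\le3H$.

Let $G$ be the set of tags that have a member as in the definition of balance. For such a member, with probability at least $2/25$ the two copies have opposite bits and both have $|r|\le B$. On that event,
$$U_j-U'_j=\pm(b_\tau+Lh_\tau)\quad\text{with}\quad|h_\tau|\le2B.$$
This difference is at least $H/2$ in absolute value. Thus $V\ge|G|H^2/100\ge TH^2/200$.

Put $\varphi(\alpha)=\mathrm Ee^{2\pi i\alpha(Y-y)}$, so that $\Pr[Y=y]=\int_{\mathbb R/\mathbb Z}\varphi$. Put also
$$\mathcal E(\alpha)=\sum_j\mathrm E\|\alpha(U_j-U_j')\|^2 .$$
The inequality $\cos2\pi t\le1-8\|t\|^2$ gives $|\varphi|\le e^{-4\mathcal E}$. The function $\sqrt{\mathcal E}$ is even and subadditive, and $\mathcal E(\delta)=2V\delta^2$ for $|\delta|\le2\Delta$.

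**The arc $\|\alpha\|<\Delta$.** Substitute $\alpha=\xi/\sqrt V$. The integrand is bounded by $e^{-8\xi^2}$, and $\Delta\sqrt V\to\infty$. The centered summands and $y-\mathrm EY$ are all $O(\sqrt{V/T})$. Taylor expansion therefore gives $\varphi(\xi/\sqrt V)\to e^{-2\pi^2\xi^2}$, uniformly over bounded $\xi$ and over all families considered. This arc contributes $(1+o(1))/\sqrt{2\pi V}$.

**The rest of the circle.** Take any closed arc of radius $\Delta$, and let $\alpha^*$ minimize $\mathcal E$ on it. Subadditivity gives $\mathcal E(\alpha)\ge\mathcal E(\alpha-\alpha^*)/4=V(\alpha-\alpha^*)^2/2$ on the arc. Hence
$$\int_{\text{arc}}e^{-2\mathcal E}\le\sqrt{\pi/V}.\tag{7}$$

Let $h=(h_\tau)_{\tau\in G}$ have the conditional distributions described above, and let $F_h$ be the corresponding function in Lemma 2. Then $\mathcal E\ge\frac2{25}T\,\mathrm E_hF_h^2$. By Jensen's inequality,
$$|\varphi|\le e^{-2\mathcal E}\ \mathrm E_h\,e^{-TF_h^2/7}.$$

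Fix $h$. By Lemma 2, $F_h\ge w_0$ on $\{\|\alpha\|\ge\Delta\}$. For $1\le i<P$, the set $\{iw_0\le F_h<(i+1)w_0\}$ is covered by $2(i+1)$ arcs. Using Eq. (7) and averaging over $h$, we obtain
$$\int_{\|\alpha\|\ge\Delta}|\varphi|\le\sqrt{\frac\pi V}\sum_{i\ge1}2(i+1)e^{-i^2Tw_0^2/7}+e^{-T(c_0/12)^2/7}.$$

The last term is $o(1/\sqrt V)$, because $\ln V=O(k^{1/3}\log k)=o(T)$. Moreover, $Tw_0^2$ is at least an absolute constant times $\eta^2k/\Lambda^3\ge\eta^2/\kappa^3$. We choose $\kappa$ so small that the first term is at most $(\eta/2)/\sqrt{2\pi V}$. ∎

## E Proof of Lemma 4

We may assume that $\Phi(y)>e^{-c_1T\Lambda^2}$. Call a tag $\tau$ *good* if $\tau\ne\tau_{j_0}$ and $Z_\pi(\tau,s)\ge e^{-\Lambda/4}$ for both values of $s$.

**Most tags are good.** Suppose that $\tau\neq\tau_{j_0}$ and $Z_\pi(\tau,1)<e^{-\Lambda/4}$. Every seat with tag $\tau$ and $\beta_j\ge\Lambda/4$ then has
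$$\mathrm E\chi_j(a_j)\le e^{-\beta_j}+Z_{\pi_j}(\tau,1)\le3e^{-\Lambda/4}\le e^{-\Lambda/5}.$$
There are at least $\Lambda/2$ such seats. The case $Z_\pi(\tau,0)<e^{-\Lambda/4}$ is symmetric.

We have $\Phi(y)\le\prod_j\mathrm E\chi_j(a_j)$, and every factor is at most 1. So at most $10c_1T+1\le c_0^2T$ tags are not good.

**Tilted families are balanced.** For $|\theta|\le\theta_0:=\Lambda/(8H)$, give seat $j\ne j_0$ the distribution proportional to $\pi_j(a)\chi_j(a)e^{\theta U(a)}$. On its support, $|\theta b_\tau|\le\Lambda/4$ and $|\theta Lr|=o(1)$.

For a good tag, $Z_{\pi_j}(\tau,s)=(1+o(1))Z_\pi(\tau,s)$. The log-odds of $s=1$ at the seat labelled $(\tau,\beta)$ are therefore
$$\beta+\theta b_\tau+\ln\frac{Z_\pi(\tau,1)}{Z_\pi(\tau,0)}+o(1).$$
The two middle terms sum to at most $\Lambda/2$ in absolute value. Hence some $\beta$ puts the log-odds in $[-1,1]$, and at that seat each bit has probability above $1/4$. Given either bit,
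$$\Pr[|r|>B]\le(1+o(1))e^{-\eta B+\Lambda/4}=o(1).$$
The tilted family is thus balanced.

**Centering.** Let $\Psi(\theta)=\ln\sum_{y'}\Phi(y')e^{\theta(y'-y)}$. Then $\Psi(0)\le0$, and $\Psi>-c_1T\Lambda^2$ everywhere. The derivative $\Psi'$ is the tilted mean minus $y$, and $\Psi''$ is the tilted variance. By Lemma 3, $\Psi''\ge TH^2/200$ on $[-\theta_0,\theta_0]$.

If $\Psi'$ had no zero in this interval, then at one endpoint we would have
$$\Psi\le-\frac{TH^2\theta_0^2}{400}=-\frac{T\Lambda^2}{25600}<-c_1T\Lambda^2,$$
which is impossible. So some $|\theta|\le\theta_0$ gives tilted mean exactly $y$. For this $\theta$ we have $\theta L=o(1)$, and Lemma 3 yields
$$\frac{\Phi(y\pm L)}{\Phi(y)}=e^{\mp\theta L}\,\frac{\Pr_\theta[Y=y\pm L]}{\Pr_\theta[Y=y]}\ge e^{-o(1)}\frac{1-\eta}{1+\eta}\ge e^{-3\eta}.\qquad∎$$

## F Proof of Theorem 2

Let $a$ and $a'$ be shares that differ only by $\pm1$ in $r$. Fix the other contributors' shares $a_{-1}$. By symmetry, and because clipping is post-processing, it suffices to prove
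$$\Pr[a,a_{-1}]\le e^\varepsilon\Pr[a',a_{-1}].$$
This is clear for $\gamma=1$, so assume $\gamma<1$.

Let $\mathcal L$ be the density of a coordinated group's shares with respect to $\mu_0^k$. It equals $K^k/p_*$ times the average, over all assignments of the shares to seats, of $\prod_j\chi_j\cdot\mathbf 1\{\sum U=Y^*\}$. By Eq. (3),
$$\mathcal L\le K^k/p_*\le D:=k^{2k}.$$

Let $\Pr_0$ denote the experiment in which the group of contributor 1 is forced to be independent. Then
$$\Pr[a,a_{-1}]=\Pr\nolimits_0[a_{-1}]\ \mu_0(a)\,\big(\gamma+(1-\gamma)\mathcal G(a)\big),\tag{8}$$
where
$$\mathcal G(a)=\mathrm E_0\big[\mathcal L(a,\text{shares of the peers of contributor 1})\mid a_{-1}\big].$$
From now on we work under $\Pr_0$, conditioned on $a_{-1}$.

**Many groups are independent.** Given also the partition, the kinds of the other groups are mutually independent. Each group is of the independent kind with probability
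$$\frac{\gamma}{\gamma+(1-\gamma)\mathcal L}\ge\frac\gamma D.$$
Since $(m-1)\gamma/D\ge2D$, a Chernoff bound shows that at least $D$ groups are of this kind, except with probability $e^{-D/4}$.

**The peers are a random sample.** Condition on the collection of coordinated groups. Call the remaining contributors, other than contributor 1, the *pool*. The likelihood does not depend on how contributor 1 and the pool are divided into groups. So the peers of contributor 1 form a uniform $(k-1)$-subset of the pool.

Suppose that the pool has at least $kD$ members. We can generate the peers and their seats as follows.

1. Choose a uniform seat $j_0$ for contributor 1.
2. Choose disjoint uniform subsets of the pool, each of size $D$, one for each other seat.
3. Choose one uniform member from each subset, independently.

Let $\pi_j$ be the empirical share distribution of subset $j$, and let $\pi$ be that of the pool. Given the first two steps, the expectation of $\mathcal L$ is
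$$\frac{K^k}{p_*}\ \chi_{j_0}(a)\ \Phi\big(Y^*-U(a)\big).$$
By Hoeffding's inequality, the hypothesis of Lemma 4 fails with probability at most $4kT\exp(-2De^{-2\Lambda})\le e^{-k^2}$.

**Comparing $a$ and $a'$.** We have $U(a')=U(a)\pm L$ and $\chi_{j_0}(a)\le e^\eta\chi_{j_0}(a')+e^{-\eta k^2}$. Both $\chi_{j_0}$ and $\Phi$ are at most 1. Apply Lemma 4, and bound $\mathcal L$ by $D$ on the two exceptional events. This gives
$$\mathcal G(a)\le e^{4\eta}\mathcal G(a')+D\big(2e^{-c_1T\Lambda^2}+e^{-\eta k^2}+e^{-k^2}+e^{-D/4}\big).$$

Now $T\Lambda^2\ge\kappa k^{4/3}/3$ and $\ln D=o(k^{4/3})$. With $c=c_1\kappa/4$, the additive term is at most $\eta\exp(-ck^{4/3})\le\eta\gamma$. Since $\mu_0(a)\le e^\eta\mu_0(a')$, Eq. (8) bounds the required ratio by $e^{5\eta}\le e^\varepsilon$. ∎

## G Proof of Theorem 3

First replace each $\bar v_i$ by $x_i+r_i$. The estimation error is then a sum of $m$ independent centered group totals $\frac1L\sum U$.

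A coordinated group has total exactly $Y^*/L$. In an independent group, both $\sum sb_\tau$ and $Y^*$ lie in $[0,2kH]$, so
$$\frac1{L^2}\,\mathrm E\Big(\sum U-Y^*\Big)^2\le4k^8+k\,\mathrm{Var}[r]\le5k^8 .$$
The variance of the estimator is therefore at most $5k^8\gamma m$.

Clipping endpoints occur only in independent groups. Given that an endpoint is reported, the overshoot is geometric with mean $1/(e^\eta-1)$, whatever the input. So the actual estimator is the conditional expectation of the unclipped one, given the reports, the groups and their kinds. It has the same mean and no larger variance. ∎

## H Proof of Theorem 4

Fix $g:\mathcal Y\to\mathbb R$. For one group with uniform inputs, put
$$\sigma^2=\mathrm{Var}\sum_{j=1}^k\big(g(f_j(x_j))-x_j\big).$$
We will prove, uniformly in the scheme and in $g$, that
$$\sigma^2\ge\exp(-O(k^{4/3})).\tag{9}$$
An additive estimator has average squared error at least $m\sigma^2$ on uniform inputs. So Eq. (9) implies part 1.

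**Setup.** Shift $g$ so that the sum above has mean zero. Write $u_j=g(f_j(0))$ and $u_1'=g(f_1(1))$.

Let $N$ be the least odd integer with $N\ge\max\{5,k^{1/3}\}$, and set
$$t=\frac{N-1}{2N},\qquad R=\frac{2k}N,\qquad \ell=6\varepsilon+20,$$
$$\theta_1=(4R+5)(\ell+2),\qquad\xi=\min\Big\{\frac1{N^2},\frac1{2\theta_1}\Big\}.$$
Call an outcome *exceptional* if $|\sum_ju_j|>\xi$ or $|u_1'+\sum_{j\ge2}u_j-1|>\xi$. Let $\delta$ be the probability of this event. Each fixed input has probability $2^{-k}$, so Markov's inequality gives $\delta\le2^{k+1}\sigma^2/\xi^2$. It suffices to prove $\delta\ge\exp(-O(k^{4/3}))$.

For functions $\phi,z:\mathbb R\to[0,\infty)$, privacy implies that the two quantities
$$\mathrm E\Big[\phi(u_1)\prod_{j\ge2}z(u_j)\Big]\quad\text{and}\quad\mathrm E\Big[\phi(u_1')\prod_{j\ge2}z(u_j)\Big]\tag{10}$$
are within a factor $e^\varepsilon$ of each other. To see this for $z>0$, take the expectation of $\phi(g(y_1))\prod_{i\ge2}z(g(y_i))$ on the inputs $(0,0,\dots,0)$ and $(1,0,\dots,0)$. The other groups contribute the same positive factor to both. The case $z\ge0$ follows by continuity.

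**Step 1: moving a whole group near a lattice.** For $0\le i<N$, define
$$A_i=\{u\in\mathbb R:\ \|t(u+i)\|\le2/N-i/N^2\}.$$
The numbers $ti$ run through all multiples of $1/N$ modulo 1, so these sets cover $\mathbb R$. On a non-exceptional outcome we have $|u_1'-u_1-1|\le2\xi$. In that case $u_1\in A_i$ implies $u_1'\in A_{i-1}$ for $i\ge1$.

Let $Q(z)=\mathrm E\prod_jz(u_j)$. Start from $z=\sum_i\mathbf 1_{A_i}$, for which $Q(z)\ge1$. For $i=N-1,\dots,1$ in turn, let $\lambda$ be the current coefficient of $\mathbf 1_{A_i}$, and move along
$$z_s=z+s\lambda\big(e^\varepsilon\mathbf 1_{A_{i-1}}-\mathbf 1_{A_i}\big),\qquad0\le s\le1 .$$
The coefficients stay nonnegative, and their sum never exceeds $\Gamma:=Ne^{\varepsilon N}$. Exchangeability and Eq. (10) give
$$\frac{d}{ds}Q(z_s)\ge k\lambda\,\mathrm E\Big[\big(\mathbf 1_{A_{i-1}}(u_1')-\mathbf 1_{A_i}(u_1)\big)\prod_{j\ge2}z_s(u_j)\Big]\ge-k\Gamma^k\delta .$$
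The final function is at most $\Gamma\mathbf 1_{A_0}$. Hence
$$\Gamma^k\Pr[u_1,\dots,u_k\in A_0]\ge1-Nk\Gamma^k\delta .$$
Note that $\Gamma^k=\exp(O(k^{4/3}))$. If $Nk\Gamma^k\delta>1/2$, we are done. So assume that $\Pr[u_1,\dots,u_k\in A_0]\ge\Gamma^{-k}/2$.

**Step 2: tilting the residuals.** For $u\in A_0$, let $\mathrm{res}(u)\in[-2/N,2/N]$ be $tu$ minus its nearest integer. Apply Eq. (10) with $\phi=z=e^{\theta\,\mathrm{res}}\mathbf 1_{A_0}$, and call the two quantities $M_0(\theta)$ and $M_1(\theta)$.

Each $M_b$ is the moment generating function of a measure on $[-R,R]$ of mass at least $\nu:=e^{-\varepsilon}\Gamma^{-k}/2$. Apart from mass at most $\delta$, this measure lies within $\xi$ of $\mathbb Z+bt$.

Suppose for contradiction that $\delta\le\nu e^{-2\theta_1R}/2$. Then for $0\le\theta\le\theta_1$, exceptional outcomes contribute at most half of $M_b(\theta)$. Discard them, and round the remaining mass to $\mathbb Z+bt$. This gives sums
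$$\widetilde M_b(\theta)=\sum_{s\in\mathbb Z+bt,\ |s|\le R+1}\lambda_{b,s}e^{\theta s},\qquad\lambda_{b,s}\ge0,$$
with $M_b/4\le\widetilde M_b\le2M_b$ on $[0,\theta_1]$.

The function $\psi_b(\theta)=\max_s(\ln\lambda_{b,s}+\theta s)$ is convex and piecewise linear, with at most $2R+2$ breakpoints. So $[0,\theta_1]$ contains an interval of length $\ell+2$ on which both $\psi_0$ and $\psi_1$ are linear. Let $I$ be its middle part, of length $\ell$.

For $\theta\in I$, the dominant index $s^*$ is also dominant at $\theta\pm1$. The term with index $s$ is therefore at most $e^{-|s-s^*|}$ times the dominant term. Thus $e^{\psi_b}\le\widetilde M_b\le3e^{\psi_b}$ on $I$, and
$$|\psi_0-\psi_1|\le\varepsilon+\ln24\quad\text{on }I.$$
But the two slopes differ by at least $\|t\|\ge1/3$, and $\ell/3>2(\varepsilon+\ln24)$. This is a contradiction.

We conclude that
$$\delta>\nu e^{-2\theta_1R}/2=\exp\big(-O(kN+R^2)\big)=\exp(-O(k^{4/3})).$$
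This proves Eq. (9).

**Step 3: arbitrary estimators.** Fix the scheme and draw uniform inputs. Let $\mathbf h_i$ be the histogram of the reports of group $i$, and let $S_i$ be the sum of its inputs. The pairs $(\mathbf h_i,S_i)$ are i.i.d. with a fixed finite support.

By exchangeability, the Bayes estimator $\hat S=\mathrm E[n_1\mid y]$ depends only on $\sum_i\mathbf h_i$. Also $\mathrm{Var}\,\hat S\le n/4$.

Take the orthogonal Hoeffding decomposition [9],
$$\hat S=\sum_{J\subseteq[m]}\hat S_J,\qquad \hat S_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathrm E\big[\hat S\mid(\mathbf h_i)_{i\in J'}\big].$$
By symmetry, $\mathrm E\hat S_J^2\le(n/4)\big/\binom m{|J|}$ for $J\ne\emptyset$. Write $\hat S_{\{i\}}=\phi_m(\mathbf h_i)$. Projecting $\hat S-n_1$ onto its first-order terms gives
$$\mathrm{MSE}_n\ge\mathrm E(\hat S-n_1)^2\ge m\,\mathrm{Var}\big(\phi_m(\mathbf h_1)-S_1\big).\tag{11}$$
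Since $\mathrm E\phi_m^2\le k/4$, we can pass to a subsequence that attains the lower limit of $\mathrm{MSE}_n/n$ and along which $\phi_m\to\phi$ on the support.

For fixed $d$, the terms with $J\subseteq[d]$ and $|J|\ge2$ tend to zero. So, pointwise on the support,
$$\mathrm E[\hat S\mid\mathbf h_1,\dots,\mathbf h_d]-\mathrm E\hat S\ \longrightarrow\ \sum_{i\le d}\phi(\mathbf h_i).$$
The left side depends only on $\sum_{i\le d}\mathbf h_i$, and hence so does the limit.

All histograms have total $k$, so every integer linear relation among them equates two sums with the same number of terms. Thus $\phi$ respects every such relation. The integer relations span the real ones, so $\phi$ extends to a linear functional. That is, $\phi(\mathbf h)=\sum_yg(y)\mathbf h(y)$ for some $g$.

Eqs. (9) and (11) now give
$$\liminf_{n\to\infty}\mathrm{MSE}_n/n\ge\sigma^2/k\ge\exp(-O(k^{4/3})),$$
which proves part 2. ∎
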